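# Updating Security Strategies of Gaussian Matrix Games with Growing Action Set in $O(n^2/m)$ Expected Pivots

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a zero-sum matrix game, player 1 has $n$ actions and knows a security strategy against $m$ actions of player 2, who then reveals one more. Li and Langbort estimated the cost of the update at $O(n^4m^{1/(n-1)-1})$ expected pivots, conditional on an equiprobability assumption and on a shadow bound from another model. We analyze the shadow vertex method that starts at the old optimum and takes the new payoff column as its auxiliary objective. For i.i.d. Gaussian payoffs, it makes $O(n^2/(m+n))$ expected pivots for all $m$ and $n$, and $(1+o(1))\,n^2/(\pi m)$ when $n$ and $m/n$ tend to infinity. For i.i.d. columns from any law on $[-1,1]^n$, perturbed by Gaussian noise of standard deviation $\sigma\le1$, it makes $O(n^3\sigma^{-2}\log^{5/2}(m+n)/m)$ expected pivots. Finally, for Gaussian payoffs and large $n$ and $m/n$, every method that pivots from the old optimum needs $\Omega(n^{5/3}/(m\log n))$ expected pivots.

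## 1. Introduction

A defender rarely knows all of an attacker's options in advance. Each newly discovered attack adds a column to the payoff matrix, and hence a constraint to the linear program (LP) for the defender's security strategy. This paper asks how many simplex pivots are needed to restore exact optimality when the defender has $n$ actions and $m$ attacks are already known.

Li and Langbort [11] proposed an iterative shadow vertex method for this problem. It stores the previous search path and resumes from the last vertex before the new constraint cuts that path. Assuming that all bases are equally likely to be shadow vertices, they bound its expected cost by about $n/(m+n)$ times the expected size of the whole shadow. If Borgwardt's estimate $O(n^3m^{1/(n-1)})$ [4] holds for that shadow, the cost is $O(n^4m^{1/(n-1)-1})$.

Better shadow estimates are known. Borgwardt proved $O(n^2m^{1/(n-1)})$ for rotation-symmetric constraints [5], and $\Theta(n^{3/2}\sqrt{\log m})$ for Gaussian constraints as $m\to\infty$ [4]. These results do not cover the deterministic probability constraints of a game. Even if they did, they would give only $n^3m^{1/(n-1)-1}$ and $n^{5/2}\sqrt{\log m}/m$ pivots per update.

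Smoothed analysis [13, 8] allows arbitrary data plus Gaussian noise. For constraints whose means have norm at most one, Bach and Huiberts [2] solve an LP in $O(\sigma^{-1/2}n^{11/4}\log^{7/4}m+n^3\log^2m)$ expected pivots. Paying this whenever the optimum changes would cost about $n^4/m$ per update at constant noise, up to logarithms. Adler, Karp and Shamir [1] obtain a quadratic total cost for adding constraints one at a time in a sign-invariant model. In that model an LP with $m\gg n$ is rarely feasible, whereas the LP of a game always is.

We avoid traversing a whole shadow by letting the new column determine the projection plane. The pivot rule is the classical parametric rule of Gass and Saaty [9], and our contribution is its analysis. There are three results.

- For i.i.d. Gaussian payoffs, an update takes $O(n^2/(m+n))$ expected pivots. As $n\to\infty$ and $m/n\to\infty$, it takes $(1+o(1))\,n^2/(\pi m)$ (Theorem 12).
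- For i.i.d. columns in $[-1,1]^n$ plus Gaussian noise of standard deviation $\sigma\le1$, it takes $O(n^3\sigma^{-2}\log^{5/2}(m+n)/m)$ (Theorem 13). Up to logarithms, this saves a factor $n$ at constant noise, although the dependence on $\sigma$ is worse than in [2].
- For i.i.d. Gaussian payoffs and large $n$ and $m/n$, every method that pivots from the old optimum needs $\Omega(n^{5/3}/(m\log n))$ expected pivots (Theorem 14).

Several ingredients are borrowed. Backward analysis of an added constraint is used as in Seidel [12]. Changes of variables with determinant weights go back to [4, 13]. The separation of an equilibrium's support from the unused actions is standard; see [15]. Cosson and Massoulié [6] applied Gordon's inequality to random games.

Section 2 states the model, and Section 3 describes the method. Section 4 studies the probability that the strategy changes. Section 5 proves the complexity bounds, Section 6 proves the general lower bound, and Section 7 concludes.

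## 2. Matrix Games in Which One Player Gains Actions

Write $\Delta_n$ for the probability simplex, $|\cdot|$ for the Euclidean or Frobenius norm, and $P_x$ for the orthogonal projection onto $x^\perp$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

Let $G\in\mathbb R^{n\times m}$ be the payoff matrix of player 1, the maximizer, with $n\ge2$ and $m\ge1$. The security strategy and value $(x^*,V)$ maximize $\ell$ over
$$X=\{(x,\ell):x\in\Delta_n,\ G^Tx\ge\ell\mathbf 1\}.$$
Player 2 adds a column $g$, which receives the index $0$. The new optimum $(x',V')$ must also satisfy $g^Tx\ge\ell$. We consider two models.

**Assumption 1 (Gaussian payoffs).** The entries of $[g\ G]$ are independent standard Gaussians.

**Assumption 2 (perturbed payoffs).** The columns of $[g\ G]$ are independent copies of $\mu+\sigma Z$. Here $\mu$ has an arbitrary law on $[-1,1]^n$, $Z$ is an independent standard Gaussian vector, and $0<\sigma\le1$.

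In both models, almost surely no vector of sum one supported on $j$ actions gives equal payoffs against $j+1$ opposing actions, because this would make a nonzero polynomial in the entries vanish. Hence all the LPs below are nondegenerate, equilibria are unique, and the two supports of an equilibrium have equal size.

By *the limit regime* we mean $n\to\infty$ and $m/n\to\infty$, at any relative speed. We put $R=\sqrt{2\log(m/n)}$ in this regime.

We use three standard tools. First, for $a\le b\le0$,
$$a^2-b^2\le2\log\frac{\Phi(b)}{\Phi(a)},\qquad |a|\le\frac{\varphi(a)}{\Phi(a)}\le1+|a|.\tag{1}$$

Second, let $(w(\tau),a(\tau))$ be a piecewise affine path with $w\ne0$, and let $\gamma$ be an independent standard Gaussian vector. Write $\dot w=\xi+\lambda w$ with $\xi\perp w$. By Rice's formula, the expected number of zeros of $\gamma^Tw-a$ with positive derivative is
$$\int\frac{\varphi(a/|w|)}{|w|}\,\mathbb E\big(|\xi|Z+\lambda a-\dot a\big)_+\,d\tau,\qquad Z\sim N(0,1).\tag{2}$$
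Replacing the positive part by the absolute value counts all zeros.

Third, take $M\ge\max(d+1,8/\varepsilon)$ independent points from any law on $\mathbb R^d$. By the $\varepsilon$-net theorem [3], the probability that some open halfspace of measure at least $\varepsilon$ contains none of them is at most
$$2\big(2eM/(d+1)\big)^{d+1}2^{-\varepsilon M/2}.\tag{3}$$

## 3. Shadow Vertex Method with the New Action as Auxiliary Objective

### 3.1 Projection plane and pivot step

Call $t=\ell-g^Tx$ the *violation* of a point of $X$. We project $X$ onto the $(t,\ell)$ plane and maximize $\ell-st$ as $s$ increases from zero.

Consider a vertex with row support $I$ and active columns $J$. Let $y=(s,y_J)$ be the vector of sum one for which the coordinates of $[g\ G]y$ in $I$ are equal. Their common value is $u=\ell-st$. The multipliers of the vertex are $y_j$ for $j\in J$, and $u-([g\ G]y)_i$ for $i\notin I$. They are affine in $s$, and the vertex maximizes $\ell-st$ exactly when they are nonnegative.

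**Algorithm 3 (Update).**

1. Start at $(x^*,V)$ with $s=0$. If its violation $t_0$ is nonpositive, stop.
2. Increase $s$ until a multiplier vanishes, and release that constraint.
3. Follow the resulting edge until $t=0$ or an old constraint becomes active. In the first case stop. In the second case return to step 2.

Each execution of steps 2 and 3 is one ordinary simplex pivot. Only the current table is stored.

Let $N$ be the number of pivots. Let $N_c$ count those that activate an old column, and let $N_r$ count those that release a constraint $x_i\ge0$. Let $k'$ be the support size of $x'$, and $s^*$ the weight of column $0$ in player 2's new security strategy.

**Lemma 4.** *Almost surely, Algorithm 3 ends at $(x',V')$ with $s=s^*$. The point of its path with violation $t>0$ is the optimum of the game $G(t)=[g+t\mathbf 1\ \ G]$. Moreover,*
$$N_c\le N\le N_c+N_r+(n+1-k')\,1_{\{N>0\}}.\tag{4}$$

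*Proof.* The multipliers $y_J$ sum to $1-s$, so step 2 ends with $s\le1$. The released edge improves the objective for slightly larger $s$, so $t$ strictly decreases along it. The algorithm therefore terminates.

Every visited point maximizes $\ell-st$ for some $s\ge0$. It thus maximizes $\ell$ among points of no greater violation, and $y$ is a dual solution. This proves the first two claims.

The last pivot activates the new constraint, and every other pivot activates an old column or a sign constraint. Only $n-k'$ sign constraints are active at the end. Hence sign constraints are activated at most $N_r+n-k'$ times, which gives (4). ∎

The violation of the maximizer of $\ell-st$ is nonincreasing in $s$. Apart from finitely many $s\in(0,1)$, it is therefore positive exactly when $s<s^*$.

### 3.2 Distribution of the table along the path

Call a random $d\times d$ matrix $A$ *tilted with center* $\bar A$ if its density is proportional to $\det(A)^2e^{-|A-\bar A|^2/2}$. Write $\mathbb E_0$ for expectation without the determinant weight. The next lemma applies equally to $A^T$.

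**Lemma 5.** *Let $A$ be tilted, and let $a,b$ be unit vectors. Then $\mathbb E|A^{-1}b|\le\sqrt{2/\pi}$. If $\bar A$ has rank at most one, then $\mathbb E_0\det(A)^2=(d-1)!\,(d+|\bar A|^2)$ and*
$$\mathbb E(a^TA^{-1}b)^2\le\frac2d,\qquad \mathbb E|A^{-1}b|\ge\sqrt{\frac2\pi}\Big(1-\frac{|\bar A^Tb|^2}{d}\Big).$$

*Proof.* By rotations, take $a=b=e_1$. Let $\nu$ be a unit normal to rows $2,\dots,d$, let $Q$ be their volume, and let $Y$ be the inner product of row 1 with $\nu$. Then $|\det A|=Q|Y|$ and $|A^{-1}b|=1/|Y|$.

Under $\mathbb E_0$, given the other rows, $Y\sim N(\beta,1)$ for some $\beta$. Its absolute mean is even in $\beta$ and has second derivative $2\varphi(\beta)$. It therefore lies between $\sqrt{2/\pi}$ and $\sqrt{2/\pi}\,(1+\beta^2)$. Hence
$$\sqrt{2/\pi}\;\frac{\mathbb E_0Q^2}{\mathbb E_0\det(A)^2}\le\mathbb E|A^{-1}b|\le\sqrt{2/\pi}.$$

A center of rank one can be rotated to have a single nonzero entry. Expanding the determinant then gives the stated second moment. For $d\ge2$, apply that formula to the cofactors of row 1. Each has second moment at most $(d-2)!\,(d-1+|\bar A|^2)$, and their second moments sum to
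$$\mathbb E_0Q^2=(d-1)!\,\big(d+|\bar A|^2-|\bar A^Tb|^2\big).$$
Dividing by $\mathbb E_0\det(A)^2$ gives both inequalities. For $d=1$ they follow directly from $Q=1$. ∎

At a point of the path, write $v=\ell$ and restrict $x$ and $y$ to their supports. Let $B$ be the corresponding submatrix of $[g\ G]$. It is $k\times k$ inside an edge, and $k\times(k+1)$ at a vertex. Put
$$d=k-1,\qquad f=e_0-s\mathbf 1,\qquad \Theta=|P_x\mathbf 1|,\qquad \tilde B=B-\mathbf 1x^TB.$$
Then $f\perp y$, $\Theta^2=k-|x|^{-2}\le d$, and
$$B^Tx=v\mathbf 1-te_0=u\mathbf 1-tf,\qquad By=u\mathbf 1,\qquad x^T\tilde B=0,\qquad\tilde By=0.\tag{5}$$

We first parametrize the path by $t$.

**Lemma 6.** *Suppose Assumption 1 holds. Fix $t\ge0$ and supports $(I,J)$ of size $k\ge2$ with $0\in J$. On the event that these are the supports in $G(t)$, the triple $(x,y,v)$ has density*
$$q_t=\omega(x,y)\,(d+|\bar A_t|^2)\exp\Big(-\frac{|v\mathbf 1-te_0|^2}{2|x|^2}-\frac{u^2\Theta^2}{2|y|^2}\Big)\Phi\Big(\frac{-v}{|x|}\Big)^{m+1-k}\Phi\Big(\frac u{|y|}\Big)^{n-k}.\tag{6}$$
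*Here $u=v-st$, $\bar A_t=P_x\mathbf 1(te_0-v\mathbf 1)^TP_y$, and $\omega$ does not depend on $t$ or $v$. Given the triple, the matrix $A$ of $\tilde B$ on $x^\perp\times y^\perp$ is tilted with center $\bar A_t$. The derivatives in $t$ are*
$$\dot v=s,\qquad\dot x=\xi-(\mathbf 1^T\xi)x,\qquad\xi=-A^{-T}f.\tag{7}$$

*Proof.* We have $B=\tilde B+v\mathbf 1\mathbf 1^T-t\mathbf 1e_0^T$. Let $\hat x,\hat y$ be the unit vectors along $x,y$. Differentiating the last two identities in (5) gives
$$\hat x^Td\tilde B=-d\hat x^T\tilde B,\qquad d\tilde B\,\hat y=-\tilde B\,d\hat y.$$
So the volume element on matrices of rank $d$ is $\det(A)^2\,dA\,d\hat x\,d\hat y$. Their unit normal is $\hat x\hat y^T$, along which $\mathbf 1\mathbf 1^T$ has component $1/(|x||y|)$. Since $d\hat x=|x|^{-k}dx$, and likewise for $y$,
$$dB=(|x||y|)^{-k-1}\det(A)^2\,dx\,dy\,dv\,dA.\tag{8}$$
Orthogonal decomposition gives
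$$|B|^2=\frac{|v\mathbf 1-te_0|^2}{|x|^2}+\frac{u^2\Theta^2}{|y|^2}+|A-\bar A_t|^2.$$
The unused columns and rows pass their optimality tests independently, which gives the two powers of $\Phi$. Integrating out $A$ with Lemma 5 proves (6).

Finally, $B^T\dot x=\dot v\mathbf 1-e_0$ and $\mathbf 1^T\dot x=0$. Multiplying by $y$ gives $\dot v=s$. Hence $\tilde B^T\dot x=-f$, which is (7). ∎

Next we parametrize the path by $s$. At a vertex, let $A$ be the matrix of $\tilde B$ on $x^\perp\times\{y,f\}^\perp$, and put $b=\tilde Bf/|f|$. Both are absent when $k=1$.

**Lemma 7.** *Suppose Assumption 1 holds, and fix $s\in(0,1)$. Condition on the supports of the maximizing vertex, on $(x,y,u)$, and on $t>0$. Then:*

1. *$A$ is tilted with a center of rank at most one, and is independent of $(t,b)$.*
2. *The density of $t$ is proportional to $e^{-|u\mathbf 1-tf|^2/(2|x|^2)}\,\Phi(-(u+st)/|x|)^{m-k}$.*
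3. *Given $t$, the vector $b$ is Gaussian in $x^\perp$, with identity covariance and mean $P_x\mathbf 1\,(tf-u\mathbf 1)^Tf/|f|$.*

*The derivatives in $s$ are*
$$\dot u=-t,\qquad\dot y=\eta-(\mathbf 1^T\eta)y,\qquad\eta=\frac f{|f|^2}-\frac{A^{-1}b}{|f|}.\tag{9}$$

*Proof.* Let $J$ be the set of active old columns. For fixed $g_I$, apply (8) with zero shift to $G_{IJ}+\frac s{1-s}g_I\mathbf 1^T$. Its equalizing strategies are $x$ and $y_J/(1-s)$. Call its remaining coordinates $(\hat v,\hat A)$.

For fixed $(x,y)$, both $(\hat v,\hat A,g_I)$ and $(u,t,b,A)$ are linear coordinates on the same space of matrices $B$. Up to factors depending only on $(x,y)$, both $\det\hat A$ and $\det A$ equal the determinant of the bilinear form $G_{IJ}$ on $\mathbf 1^\perp\times\mathbf 1^\perp$. Thus the Jacobian of the coordinates $(x,y_J,u,t,b,A)$ is $\det(A)^2$ times a function of $(x,y)$.

Decompose $|B|^2$ and test the unused actions as in Lemma 6. The center of $A$ is the restriction of $-u\mathbf 1\mathbf 1^T$, which does not involve $t$. The three claims follow. Formula (9) follows from $u=\ell-st$, $\tilde B\dot y=0$, $f^T\dot y=1$ and $\mathbf 1^T\dot y=0$. ∎

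The changes of variables and formulas (7) and (9) are deterministic. They also apply under Assumption 2 after conditioning on all the vectors $\mu$. Given $(x,y,u,t)$, the matrix $A/\sigma$ is then tilted, with a center of arbitrary rank. At a vertex, $b$ is independent of $A$ and has covariance $\sigma^2$ times the identity. Its mean gains a term of norm at most $k+1$.

## 4. When Player 1's Security Strategy Changes

Let $p=\mathbb P(N>0\mid G)$. Call a function of the game *symmetric* if it is invariant under permutations of all the columns, including column $0$.

**Lemma 8.** *Under either assumption, every symmetric $F\ge0$ satisfies*
$$\mathbb E[F\,1_{\{N>0\}}]=\frac{\mathbb E[Fk']}{m+1},\qquad\mathbb E[Fs^*]=\frac{\mathbb EF}{m+1}.\tag{10}$$
*In addition, $(\mathbb Ep^2)^{1/2}\le Cn/(m+n)$.*

*Proof.* We have $N>0$ exactly when column $0$ is in the new support. Averaging over the column that receives index $0$ proves (10), since player 2's weights sum to one.

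Now take $m+2$ columns. Call a pair of columns *bad* if both violate the optimum of the other $m$. A fixed pair is bad with probability $\mathbb Ep^2$. One member of a bad pair is in the support of the full game. The other is in the support of the game from which the first is deleted. So there are at most $n^2$ bad pairs, and $\mathbb Ep^2\le\min\{1,n^2/\binom{m+2}2\}$. ∎

Thus the strategy changes with probability exactly $\mathbb Ek'/(m+1)$. The formula in [11] is the value of this expression when all bases are equally likely to be optimal. That assumption fails for every continuous i.i.d. law of the entries. With $M=m+1$, it gives a pure saddle point probability $nM/(\binom{n+M}n-1)$, whereas the true probability is the smaller number $(n+M)/\binom{n+M}n$ [10].

For Gaussian payoffs, put $h=V/|x^*|$, so that $p=\Phi(h)$. Also put
$$W=(nV^2-h^2)\,1_{\{V\le0\}}\ \ge0.$$

**Lemma 9.** *Under Assumption 1, $\mathbb EW\le2+2\log(2n)$. For every $\varepsilon>0$ there is $K$ such that, whenever $n\ge K$ and $m\ge Kn$, the following holds with probability at least $1-\varepsilon$:*
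$$V<0,\qquad W\le K,\qquad K^{-1}\le mp/n\le K.\tag{11}$$

*Proof.* The uniform strategy shows that $\Phi(\sqrt nV)\ge U$, where $U$ is the minimum of $m$ independent uniform variables. If $V\le0$, then $\sqrt nV\le h$, and (1) gives $W\le2\log(p/U)$. If $V>0$, then $2p>1$. So $W\le2\log(2p/U)$ always. The first claim follows from Jensen's inequality, $\mathbb Ep\le n/(m+1)$ and $\mathbb E\log(1/U)\le1+\log m$.

For the second claim, write $x=\mathbf 1/n+\zeta$. We can represent the payoff as $x^TGy=b^Ty/\sqrt n+\zeta^TG'y$, with $b$ and $G'$ independent and standard Gaussian. Gordon's min-max inequality [14, Theorem 3(i)], applied conditionally on $b$, states that
$$\mathbb P(V<z)\le2\,\mathbb P\Big(\min_y\max_\zeta\big[b^Ty/\sqrt n+|y|\,a^T\zeta+|\zeta|\,b'^Ty\big]\le z\Big),$$
where $a$ and $b'$ are further independent standard Gaussian vectors.

Fix a small $\delta>0$, and define $\lambda\ge1$ by $\Phi(-\lambda)=\delta n/m$. Choose
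$$\zeta_{2i-1}=-\zeta_{2i}=\operatorname{sign}(a_{2i-1}-a_{2i})/(\lambda n),$$
with a final zero if $n$ is odd. Then $x\in\Delta_n$ and $n|x|^2\le1+\lambda^{-2}\le2$. By the law of large numbers, $\lambda a^T\zeta\to1/\sqrt\pi>1/2$ in probability.

Write $b/\sqrt n+|\zeta|b'=|x|b''$, where $b''$ is standard Gaussian. For every $y\in\Delta_m$, the expression in brackets is at least
$$-\lambda|x|+|y|\big(a^T\zeta-|x|\,|(b''+\lambda\mathbf 1)_-|\big).$$
By (1), $\mathbb E|(b''+\lambda\mathbf 1)_-|^2\le2\delta n/\lambda^2$. This squared norm therefore exceeds $n/(8\lambda^2)$ with probability at most $16\delta$. Consequently
$$\mathbb P\big(\sqrt nV<-\sqrt{\lambda^2+1}\big)\le32\delta+o(1).$$
Markov's inequality also gives $\mathbb P(p>n/(\delta m))\le\delta$. Outside these two events, and for large $m/n$, we have $V<0$ and
$$c\delta n/m\le\Phi(\sqrt nV)\le p\le n/(\delta m).$$
Now (1) bounds $W$ by a constant depending only on $\delta$. ∎

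Let $k$ be the support size of $x^*$, so that $k\ge|x^*|^{-2}$. In the limit regime, uniformly on the event (11),
$$h\sim\sqrt nV\sim-R,\qquad n|x^*|^2\to1,\qquad k/n\to1.\tag{12}$$
In particular, these limits hold in probability. They also hold for the game with $m+1$ columns, so (10) gives $\mathbb Ep\sim n/m$.

## 5. Computational Complexity of the Iterative Method

To count the pivots at which an action enters a support, we delete that action. The path of the reduced game is independent of its Gaussian payoffs, so (2) applies. We begin with player 1's actions.

**Lemma 10.** *Under Assumption 1, $\mathbb EN_r\le Cn^2/(m+n)$. In the limit regime, $\mathbb EN_r=o(n^2/m)$.*

*Proof.* Suppose $x_i\ge0$ is released at parameter $s$. Just before the release, the vertex and the pair $(y,u)$ agree with those of the game without row $i$. The release is thus a zero of $([g\ G]y)_i-u$ on the path of that game. Put $z=u/|y|$. By (2) and (9), the intensity of these zeros is at most
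$$\frac{\varphi(z)}{|y|}\big(t+|\eta|+|u|\,|\mathbf 1^T\eta|\big).\tag{13}$$

Condition as in Lemma 7, and set $\kappa=1+\sqrt k\,|u|$. We have $|f|^2=(1-s)^2+ks^2\ge1/2$. The law of $t|f|$ comes from a Gaussian with mean $u\mathbf 1^Tf/|f|$ and variance at most one. That Gaussian is restricted to positive values and reweighted by a nonincreasing function. Hence $\mathbb E[t|f|]\le C\kappa$, and so $\mathbb E|b|\le C\sqrt k\,\kappa$. Lemma 5 and (9) now give
$$\mathbb E|\eta|+\mathbb E|\mathbf 1^T\eta|\le C\sqrt k\,\kappa.$$
Since $\kappa\le\kappa/|y|\le C\sqrt k\,(1+|z|)$, the conditional mean of (13) is at most
$$Ck(1+z^2)\varphi(z)\le Ck\,\Phi(z)^{1/2}.$$

Given the reduced game, $\Phi(z)$ is the probability that row $i$ is unused at parameter $s$. Let $k_s$ be the row support size in the full game, and let $\mathbb E'$ refer to the reduced game. Then
$$\mathbb E'\int_0^{s^*}\Phi(z)\,ds=\mathbb E\int_0^{s^*}(1-k_s/n)\,ds.$$
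Sum over the $n$ rows, and apply Cauchy–Schwarz with $\mathbb E's^*=1/(m+1)$. This gives
$$\mathbb EN_r\le\frac{Cn\min(n,m)}{\sqrt{m+1}}\Big(\mathbb E\int_0^{s^*}(1-k_s/n)\,ds\Big)^{1/2}.\tag{14}$$
By (10), the last expectation is at most $1/(m+1)$. This proves the first claim.

For the second claim, fix $\delta\in(0,1)$. Consider the symmetric event on which both of the following hold:

- $\sqrt nV'\ge-(1+\delta)R$;
- for every unit vector $a$, at least two columns have inner product with $a$ below $-(1-\delta)R$.

Its probability tends to one. For the first condition use (12). For the second, apply (3) to two disjoint halves of the columns, noting that $m\Phi(-(1-\delta)R)\ge n(m/n)^\delta$ eventually.

On this event, every point of the path satisfies $V'\le\ell\le-(1-\delta)R|x|$. Hence $k_s\ge|x|^{-2}\ge(1-4\delta)n$. By (10), the expectation in (14) is at most $(4\delta+o(1))/(m+1)$. Let $\delta\to0$. ∎

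The leading term comes from player 2's actions.

**Lemma 11.** *Under Assumption 1, $\mathbb EN_c\le Cn^2/(m+n)$. In the limit regime, $\mathbb EN_c\sim n^2/(\pi m)$.*

*Proof.* If $m=1$, then $N_c=0$. Otherwise delete an old column $g_j$, and follow the path $(x(t),v(t))$ of the reduced game. Wherever $g_j^Tx-v>0$, this path agrees with the full path. Since the algorithm decreases $t$, the activations of column $j$ are exactly the zeros of $g_j^Tx-v$ with positive derivative.

Edges with $k=1$ contribute nothing, because this derivative is $-1$ there. By (2) and Lemma 6,
$$\mathbb EN_c=m\sum_{I,\,J\ni0}\int q_t\,\psi\,\frac{\varphi(v/|x|)}{|x|}\,dx\,dy\,dv\,dt,\tag{15}$$
where the sum is over supports of size $k\ge2$, and
$$\psi=\mathbb E\big[(|\xi|Z-v\mathbf 1^T\xi-s)_+\bigm|x,y,v\big].$$
Here $q_t$ belongs to the reduced game, which has $m$ columns in total. Thus $q_0$ describes a game with the law of $G$, and we use the notation of Section 4 for it.

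Since $\mathbb EZ_+=1/\sqrt{2\pi}$, Lemma 5 and (7) give
$$|f|\Big(\frac1\pi-\frac{|\bar A_tf|^2}{\pi d|f|^2}-|v|\Theta\sqrt{\frac2d}\Big)-s\ \le\ \psi\ \le\ |f|\Big(\frac1\pi+|v|\Theta\sqrt{\frac2d}\Big).\tag{16}$$
We split (15) into contributions $S_1,S_2,S_3$ from three regions.

*Region 1: $v\le0$.* Write $h=v/|x|$. We have $u\le v\le0$ and $|\bar A_t-\bar A_0|\le t\sqrt d$. Comparing the factors of (6) at the same $(x,y,v)$ gives
$$q_t\le q_0\,(1+t)^2\,\frac{\varphi(h-t/|x|)}{\varphi(h)}.$$
For $h\le0$, the density $\varphi(h-\tau)/\Phi(h)$ on $\tau>0$ is stochastically dominated by the half-normal law. Hence
$$\int_0^\infty(1+|x|\tau)^2\varphi(h-\tau)\,d\tau\le(1+|x|)^2\,\Phi(h).$$
At $t=0$ the columns are exchangeable. We may therefore replace $m\,1_{\{0\in J\}}|f|$ by
$$\sum_{j\in J}|e_j-y_j\mathbf 1|\le k+\sqrt k.$$
Also $V^2\Theta^2\le W$. Consequently
$$S_1\le\frac{n+\sqrt n}\pi\,\mathbb E\big[p(1+|x^*|)^2\big]+C\sqrt n\;\mathbb E\big[p\sqrt W\big].$$
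By Cauchy–Schwarz and Lemmas 8 and 9, $S_1\le Cn^2/(m+n)$. In the limit regime $\mathbb E|x^*|^2\to0$, so $S_1\le(1+o(1))\,n^2/(\pi m)$.

*Region 2: $u\ge0$.* Substitute $v=u+st$, and put $\tau=t|f|/|x|$ and $h_0=u/|x|$. Since $\mathbf 1^Tf\le1-s\le|f|$, formulas (5) and (6) give
$$q_t(x,y,u+st)\le q_0(x,y,u)\,(1+|x|\tau)^2\,\frac{\varphi(\tau-h_0)}{\varphi(h_0)}.$$
By (16) and $v\ge u\ge0$, we have $\psi\,\varphi(v/|x|)\le C|f|(1+u)\varphi(h_0)$. Integrating in $\tau$ and using exchangeability gives
$$S_2\le C\,\mathbb E\big[k(1+V)^3\,1_{\{V\ge0\}}\big].$$
Put $\rho=\mathbb P(V>0)$. The value is at most the largest row average, so $\mathbb EV_+^6\le C(\log(2n)/m)^3$. Since $k\le m$, Cauchy–Schwarz gives $S_2\le C(m+n)\sqrt\rho$.

*Region 3: $u<0<v$.* Put $w=t-v$ and $Q=w^2+d\,v^2$. The region is $w>0$, $0<v<ws/(1-s)$. By (6),
$$q_t(x,y,v)\le q_0(x,y,0)\,(1+Q)\,e^{-Q/(2|x|^2)}.$$
Here $\psi\,\varphi(v/|x|)\le C|f|\le C(1+\sqrt k\,s)$. The integral over $(v,t)$ in (15) is thus at most
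$$C\,q_0(x,y,0)\,(1+\sqrt k\,s)\min\Big\{\frac s{1-s},\frac1{\sqrt d}\Big\}\le Cs\,q_0(x,y,0).$$
By exchangeability, $m\sum\int s\,q_0(x,y,v)\,dx\,dy$ is at most the density of $V$ for almost every $v$.

To bound that density, write $V=\bar G+V^\circ$, where $\bar G\sim N(0,1/(nm))$ is the average entry and $V^\circ$ is independent of it. The density is continuous, so Fatou's lemma extends the preceding bound to $v=0$. Since $\varphi\le C\Phi^{1/2}$, the density at zero is
$$\sqrt{nm}\;\mathbb E\varphi(\sqrt{nm}\,V^\circ)\le C\sqrt{nm}\,\big(\mathbb E\Phi(\sqrt{nm}\,V^\circ)\big)^{1/2}=C\sqrt{nm\rho}.$$
Hence $S_3\le C(m+n)\sqrt\rho$.

Cover [7] proved that $\rho=\mathbb P(\operatorname{Bin}(m+n-1,\tfrac12)\le n-1)$. For $m\ge2n$, Hoeffding's inequality gives $\rho\le e^{-m/12}$, so $S_2+S_3\le C/m$. For $m<2n$ we have $S_2+S_3\le Cn$. This proves both upper bounds.

*The matching lower bound.* Work in the limit regime. Fix $\varepsilon>0$ and $L>1$, and take $K$ from Lemma 9. Restrict (15) to pairs $(x,v)$ that satisfy (11), and to
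$$s\le L/n,\qquad 0<t<L|x|/|h|.$$
All the following estimates are uniform on this set. We have $t\to0$, $|f|\to1$, and $u=(1+\delta)v$ with $n\delta\le L^2/h^2\to0$. Moreover,
$$v^2\Theta^2+(n-k)v^2=nv^2-h^2\le K.$$
Using $|y|^{-2}\le n$ and (1), we obtain
$$\frac{(u^2-v^2)\Theta^2}{|y|^2}\le3Kn\delta,\qquad(n-k)\log\frac{\Phi(v/|y|)}{\Phi(u/|y|)}\le3Kn\delta.$$
We also have $d+|\bar A_t|^2\ge(1+t)^{-2}(d+|\bar A_0|^2)$ and
$$|\bar A_tf|=\Theta\,|t(1-s)-v(1-ks)|\le t\sqrt d+\sqrt K(1+L)=o(\sqrt d).$$
So (6) and (16) give
$$q_t\,\psi\,\varphi(h)\ge\big(1/\pi-o(1)\big)\,q_0\,\varphi(h-t/|x|).$$

Integration against $dt/|x|$ produces the factor $\Phi(h)-\Phi(h-L/|h|)$, which is at least $(1-e^{-L})p$ by (1). At least $k-n/L$ columns of the support have weight at most $L/n$. Exchangeability and (12) therefore give
$$\mathbb EN_c\ge\big(1/\pi-o(1)\big)(1-e^{-L})(1-1/L)\,n\,\mathbb E\big[p\,1_{(11)}\big].$$
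By Lemma 8 and $\mathbb Ep\sim n/m$, the last expectation is at least $(1-C\sqrt\varepsilon-o(1))\,n/m$. Let $\varepsilon\to0$ and $L\to\infty$. ∎

**Theorem 12.** *Suppose Assumption 1 holds. For all $n\ge2$ and $m\ge1$, Algorithm 3 satisfies*
$$\mathbb EN\le\frac{Cn^2}{m+n}.$$
*If $n\to\infty$ and $m/n\to\infty$, then*
$$\mathbb EN=(1+o(1))\,\frac{n^2}{\pi m},\qquad\mathbb E[N\mid N>0]=(1+o(1))\,\frac n\pi.$$

*Proof.* By (10), the last term in (4) has mean $\mathbb E[(n+1-k')k']/(m+1)$. This is at most $n\min(n,m+1)/(m+1)$. In the limit regime it is $o(n^2/m)$ by (12). Combine this with Lemmas 10 and 11 and with $\mathbb P(N>0)\sim n/m$. ∎

To leading order, the cost of an actual recomputation therefore does not depend on $m$ in this regime. Summing the first bound shows that all the games formed by the first $1,2,\dots,M$ Gaussian columns are solved in $O(n^2\log(1+M/n))$ expected pivots in total.

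Cruder estimates in the same argument handle general perturbed payoffs.

**Theorem 13.** *Suppose Assumption 2 holds. For all $n\ge2$ and $m\ge1$, Algorithm 3 satisfies*
$$\mathbb EN\le\frac{Cn^3\log^{5/2}(m+n)}{\sigma^2m}.$$

*Proof.* Use the deletion arguments of Lemmas 10 and 11, conditionally on the vectors $\mu$. In each reduced game, let $L$ be one plus the largest absolute entry. Then $L$ is symmetric, and $(\mathbb EL^4)^{1/2}\le C\log(m+n)$. Along the path, $|u|$, $|v|$ and $t$ are at most $2L$. We always take conditional expectations over $A$ and $b$ first, and apply these pathwise bounds afterwards.

For a deleted column with mean $\mu$, put $z=(v-\mu^Tx)/(\sigma|x|)$. By (2) and (7), its crossing intensity is at most
$$\frac{\varphi(z)}{\sigma|x|}\;C\sqrt n\,(1+|v|)\,|\xi|.$$
Lemma 5 bounds the conditional mean of $|\xi|$ by $|f|/\sigma$, and $|f|\le1+\sqrt n\,s^*$ on the path.

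Let $\Lambda$ be the supremum of $\mathbb E_\mu\varphi(z)$ over all $(x,v)$ violated by at most one column of the reduced game. This variable is symmetric. The quantity $\mathbb E_\mu\Phi(z)$ is the measure of the halfspace of violating columns. By (3), applied to two halves of the columns, all these measures are at most $Cn\log(m+n)/m$, except with probability $(m+n)^{-2}$. This is trivial when the stated bound exceeds one.

For $a=\sqrt{2\log(m+n)}$, we have $\varphi(z)\le(1+a)\Phi(z)+\varphi(a)$ for every $z$. Hence $(\mathbb E\Lambda^2)^{1/2}\le Cn\log^{3/2}(m+n)/m$. Integrating in $t$ and using (10) gives
$$\mathbb EN_c\le\frac{Cmn}{\sigma^2}\,\mathbb E\big[\Lambda L^2(1_{\{s^*>0\}}+\sqrt n\,s^*)\big]\le\frac{Cn^2}{\sigma^2}\,\mathbb E[\Lambda L^2].$$
By Cauchy–Schwarz, this is within the claimed bound.

For a deleted row, (2) and (9) bound the intensity by
$$C\sigma^{-1}\sqrt n\,\big(t+\sqrt n\,(1+|u|)\,|\eta|\big).$$
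Given $(x,y,u,t)$, we have $\mathbb E|b|\le Cn+\sqrt n\,|u\mathbf 1-tf|$, and Lemma 5 gives $\mathbb E|\eta|\le C(1+\mathbb E|b|/\sigma)$. Since $|u\mathbf 1-tf|=|B^Tx|\le C\sqrt nL$, the conditional intensity is at most $Cn^2L^2/\sigma^2$. Summing over the rows and using (10) gives $\mathbb EN_r\le Cn^3\log(m+n)/(\sigma^2m)$.

Finally, the last term in (4) has mean at most $n^2/m$. ∎

## 6. A Lower Bound for Every Pivoting Method

Let $D$ be the number of constraints that are active at the old optimum but not at the new one. A method that starts from the old basis and exchanges one constraint per pivot makes at least $D$ pivots. This holds whether or not its intermediate bases are feasible.

**Theorem 14.** *There are absolute constants $c,K_0>0$ such that, under Assumption 1, for $n\ge K_0$ and $m\ge K_0n$,*
$$\mathbb P\Big(D\ge\frac{c\,n^{2/3}}{\log n}\Big)\ge\frac{cn}m.$$
*In particular, $\mathbb ED\ge c^2n^{5/3}/(m\log n)$.*

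*Proof.* Take $K$ from Lemma 9 with $\varepsilon=1/2$. Condition on the old supports $(I,J)$ and on the columns in $J$, and suppose that (11) holds. Put $a=x^*/|x^*|\in\mathbb R^n$ and $H=-h$. We have $H\ge1$ when $K_0$ is large. The other old columns are independent standard Gaussians conditioned on $g_j^Ta>h$.

Let $r=\lfloor c_0n^{2/3}/\log n\rfloor$, where $c_0$ will be small. The $n$ constraints $g_j^Tw\ge h$ for $j\in J$ and $w_i\ge0$ for $i\notin I$ are active at $w=a$. Their normals are linearly independent. For each choice of $n-r$ normals, project their orthogonal complement onto $a^\perp$. Let $\mathcal L$ be the union of the resulting subspaces. There are at most $n^r$ of them, each of dimension at most $r$.

Put $M=\lceil C_1r\log n\rceil$ and $\theta=4KM/n$, so that $\theta\le1$ for large $n$. Call an unused old column *near* if $g_j^Ta\le h+\theta/H$. By (1), each unused column is near with probability at least $\theta\varphi(h)/H\ge\theta p$. The expected number of near columns is at least $2M$, so there are at least $M$ with probability $1-o(1)$.

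Their projections onto $a^\perp$ are independent standard Gaussians. Apply (3) in each subspace with $\varepsilon=\Phi(-\sqrt K-1)$, and take a union bound. For a large enough constant $C_1$, with probability $1-o(1)$,
$$\text{every }\eta\in\mathcal L\text{ has a near column with }g_j^T\eta\le-(\sqrt K+1)|\eta|.\tag{17}$$

For the new column, put $T=h-g^Ta$. By (1), the event $1/H\le T\le2/H$ has probability at least $e^{-4}p$. The vector $P_ag$ is independent of $T$. A chi-square tail bound and a union bound show that, with probability $1-o(1)$,
$$g^T\eta\le C\sqrt{r\log n}\;|\eta|\quad\text{for all }\eta\in\mathcal L.\tag{18}$$

Removing the conditioning, all these events hold together with probability at least $2c_1n/m$, for an absolute $c_1>0$. By (10), $\mathbb P(s^*>1/(c_1n))\le c_1n/m$. So with probability at least $c_1n/m$, they hold and $s^*\le1/(c_1n)$. We show that $D>r$ in this case.

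Suppose that $D\le r$. Put $w=Hx'/|V'|$, and write $w=(1+\alpha)a+\eta$ with $\eta\perp a$. At least $n-r$ of the constraints active at $a$ remain active at $w$, so $\eta\in\mathcal L$. Summing the coordinates of $w$ gives
$$H\alpha=-|V|\,\mathbf 1^T\eta-H\big(1-|V|/|V'|\big).$$
We have $|V|\,|P_a\mathbf 1|=\sqrt W\le\sqrt K$. The new optimum maximizes $\ell-s^*t$ over $X$, so $V-V'\le s^*t_0=s^*|x^*|T$. Hence, for large $n$,
$$H|\alpha|\le\sqrt K\,|\eta|+s^*T\le\sqrt K\,|\eta|+\theta/H.$$
The point $w$ satisfies the constraint of the column supplied by (17). Therefore
$$0\le\theta/H+H|\alpha|-(\sqrt K+1)|\eta|.$$
These two inequalities give $|\eta|\le2\theta/H$ and $H|\alpha|\le C\theta/H$.

Finally, the new constraint is active, so $g^Tw=h$. By (18),
$$\frac1H\le T=\alpha(h-T)+g^T\eta\le\frac{C\theta\sqrt{r\log n}}H\le\frac{Cc_0^{3/2}}H.$$
The constant $C$ does not depend on $c_0$, so this is false when $c_0$ is small. ∎

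For large Gaussian games with $m\gg n$, the factor $1/m$ in Theorem 12 is therefore unavoidable. No method that pivots from the old optimum beats Algorithm 3 by more than a factor $O(n^{1/3}\log n)$.

## 7. Conclusion and Future Work

Taking the new action as the auxiliary objective removes the size of the whole shadow from the cost of an update. For Gaussian payoffs, the cost is $O(n^2/(m+n))$ expected pivots, with leading constant $1/\pi$ as $n$ and $m/n$ grow. For general bounded i.i.d. columns with Gaussian noise, the cost still decays like $1/m$ up to logarithms.

Two questions remain. For arbitrary pivot rules, our bounds leave a gap between $n^{5/3}/(m\log n)$ and $n^2/m$. The proofs also need a Gaussian component in the payoffs, so they do not cover discrete laws such as the one simulated in [11].
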